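# Lipschitz equality constraints and set-valued Dini derivatives: when the best necessary condition is undecidable

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider the problem $\min_C f(x)$, $g(x)\in-K$, $h(x)=0$ with $n$ variables, $m$ criteria, $p$ inequality and $q$ equality constraints, $1\le q<n$. The data are locally Lipschitz, and the cones $C\ne\mathbb R^m$ and $K$ are closed and convex with nonempty interior. For $h\in C^1$ of full rank, Ginchev, Guerraggio and Rocca gave a necessary optimality condition in terms of the set-valued Dini derivative. We study the strongest condition of this kind when $h$ is only Lipschitz, on derivatives with rational polyhedral graph. For $n=2$ and rational polyhedral cones we reduce it to a finite test. For $n\ge3$ we prove that no algorithm can check it, except possibly when $(n,m,p,q)=(3,1,0,1)$, which remains open. In particular, it is undecidable for one scalar function of four variables subject to one equation.

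*Keywords*: vector optimization, set-valued Dini derivatives, nonsmooth equality constraints, undecidability

*MSC 2020*: 90C29, 90C46, 49J52, 03D35

## 1. Introduction

We study first-order necessary conditions for the problem

$$\min\nolimits_C f(x),\qquad g(x)\in-K,\qquad h(x)=0,\tag{1}$$

where $f\colon\mathbb R^n\to\mathbb R^m$, $g\colon\mathbb R^n\to\mathbb R^p$ and $h\colon\mathbb R^n\to\mathbb R^q$ are locally Lipschitz. Throughout, $m\ge1$, $p\ge0$ and $1\le q<n$, and $C\ne\mathbb R^m$ and $K$ are closed convex cones with nonempty interior. Ginchev, Guerraggio and Rocca [8] treat $f$ and $g$ by their joint set-valued Dini derivative, but require $h$ to be $C^1$ with surjective derivative. We ask how far this requirement can be removed.

Call a set-valued map *admissible* if it is the Dini derivative of $(f,g,h)$ at a weakly efficient point of some problem (1). Every necessary condition expressed through the Dini derivative must accept the admissible maps, so admissibility is the strongest such condition. In the class of problems treated in [8], the condition obtained there is already the strongest (Section 3). For Lipschitz $h$ and derivatives with rational polyhedral graph we prove the following.

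- For $n=2$ and rational polyhedral cones, admissibility is equivalent to an explicit finite test (Theorem 2).
- For $n\ge3$ and $(n,m,p,q)\ne(3,1,0,1)$, admissibility is undecidable, even among maps known to be Dini derivatives (Theorem 3). Hence every algorithmically checkable necessary condition accepts derivatives which exclude weak efficiency.
- For $n\ge4$, the Lipschitz constant needed to realize an admissible derivative at a weakly efficient point has no computable bound (Corollary 2).

Equality constraints which are differentiable only at the reference point go back to Halkin [9]. The multiplier rules for Lipschitz equality constraints in [3], [4] and [10] use convex enlargements of the derivative. Directional conditions under metric subregularity are given in [7] and recently in [12]. We know of no earlier exact condition, or obstruction to one, for set-valued Dini derivatives of nonsmooth equality constraints.

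The closest negative result is due to Franek and Krčál [6], who build on [2]. Robust solvability of $q$ piecewise linear equations is undecidable for odd $q\ge3$ on complexes of dimension $2q-2$. It is decidable in smaller dimension, for $q=1$, and for even $q$ (see also [16]). Our problem has no such restriction on $q$. The proof borrows the encoding of Diophantine equations by degrees from [2], the expression of products through commuting words from [1], and Mihailova's subgroup construction [14].

## 2. Preliminaries

Put $\Phi=(f,g,h)$ and $N=m+p+q$. The reference point is the origin, and we assume $\Phi(0)=0$. For polyhedral $K$ this loses nothing, since inactive inequalities can be dropped.

The origin is a *$w$-minimizer* (weakly efficient point) if $f(x)\notin-\operatorname{int}C$ for all feasible $x$ near $0$. It is an *$i$-minimizer* if $\operatorname{dist}(f(x),-C)\ge\varepsilon\|x\|$ for some $\varepsilon>0$ and all such $x$. The Dini derivative of $\Phi$ at the origin is the set-valued map

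$$D(u)=\operatorname*{Limsup}_{t\to0^+}\frac1t\,\Phi(tu).$$

Thus $D$ is admissible if it arises from some locally Lipschitz $\Phi$ for which $0$ is a $w$-minimizer. We call $D$ *polyhedral* if its values are nonempty, $D(0)=\{0\}$, and its graph is a finite union of rational polyhedral convex cones. These cones are the input of the algorithms below.

Distances are taken in the maximum norm, and PL means continuous piecewise affine. We use elementary PL topology [15]. By $\Sigma$ we denote the boundary of a rational cube in $\mathbb R^n$ centred at $0$, and $|x|$ is the norm equal to $1$ on $\Sigma$. Set-valued maps on $\Sigma$ are extended to $\mathbb R^n$ by positive homogeneity.

Fix rational vectors $c^0\in\operatorname{int}C$ and $k^0\in\operatorname{int}K$, and put

$$\omega(y,z)=\max\bigl(\{0\}\cup\{t:(y,z)+t(c^0,k^0)\in-(C\times K)\}\bigr).$$

This function is Lipschitz, positively homogeneous, and positive exactly on $-\operatorname{int}(C\times K)$. For rational polyhedral cones it is rational PL.

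We write $t^+=\max(t,0)$, $\psi(t)=\min(t^+,1)$ and $\mathbb T=\mathbb R/2\mathbb Z$. Let $O\colon\mathbb T\to\mathbb R^2$ run counterclockwise at constant speed through the square $|y_1|+|y_2|=1$, with $O(0)=e^1=(1,0)$. Then $O(s+1)=-O(s)$.

A *blow-up* of $\Phi$ is a uniform limit on $\Sigma$ of maps $\Phi(t_k\,\cdot)/t_k$ with $t_k\to0^+$. By the Arzelà–Ascoli theorem, the blow-ups form the limit set of a relatively compact continuous curve. Hence they form a nonempty compact connected set of uniformly Lipschitz maps. Their values at $u$ fill $D(u)$.

**Lemma 1.** *Let $E$ be a set-valued map on $\Sigma$ satisfying one of the following conditions.*

(a) *$E(u)=\rho(u,Q)$, where $Q$ is a cube and $\rho$ is Lipschitz on $\Sigma\times Q$.*

(b) *$E$ has a Lipschitz selection $T$, and each point of $\Sigma$ has a neighbourhood $U$ and a Lipschitz map $\rho$ on $U\times[0,1]$ with $\rho(u,0)=T(u)$ and $\rho(u,[0,1])=E(u)$.*

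*Then $E$ is the Dini derivative of a Lipschitz function $\Phi$ with $\Phi(x)\in E(x)$ for all $x$.*

Proof. (a) Take a Lipschitz curve $z\colon\mathbb R\to Q$ which accumulates at every point of $Q$ as its argument tends to $-\infty$. Put $\Phi(0)=0$ and

$$\Phi(x)=|x|\,\rho\bigl(x/|x|,z(\ln|x|)\bigr).$$

Rescaling shows that the Lipschitz constants on the shells $2^k\le|x|\le2^{k+1}$ are uniformly bounded. So $\Phi$ is Lipschitz, and its Dini derivative is $E$.

(b) Choose finitely many pairs $(U_i,\rho_i)$ and Lipschitz functions $\chi_i\colon\Sigma\to[0,1]$, compactly supported in $U_i$, such that the sets $\{\chi_i=1\}$ cover $\Sigma$. Extend $\rho_i(u,\chi_i(u)s)$ by $T(u)$ outside $U_i$. Running through these homotopies forth and back, one after another, gives (a). □

## 3. Problems with smooth equality constraints

In our normalization the necessary condition of [8, Theorem 2] reads as follows. Here $C'$ and $K'$ are the positive polar cones.

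**Theorem 1** ([8]). *Let $h\in C^1$ with $h'(0)$ surjective, and let $0$ be a $w$-minimizer of* (1). *Then*

$$\mathbb N'\qquad\forall u\ne0\ \ \forall(y,z,0)\in D(u)\ \ \exists(\xi,\eta)\in(C'\times K')\setminus\{0\}:\quad\langle\xi,y\rangle+\langle\eta,z\rangle\ge0.$$

By separation, $\mathbb N'$ says that $\omega(y,z)=0$ whenever $(y,z,0)\in D(u)$. For polyhedral $D$ and rational polyhedral cones this is checked by linear programming.

Within its class Theorem 1 cannot be improved. Indeed, suppose that $\mathbb N'$ holds. Let $\mu(t)$ be the supremum of $\omega(f(x),g(x))/|x|$ over the zeros of $h$ with $0<|x|\le t$, and let $\mu(t)=0$ if there are none. Compactness and the Lipschitz property give $\mu(t)\to0$ as $t\to0$. The function

$$\delta(x)=|x|^2+\int_{|x|}^{2|x|}\mu(t)\,dt$$

is locally Lipschitz, is $o(|x|)$, and exceeds $\omega(f,g)$ on $h^{-1}(0)\setminus\{0\}$. Replacing $(f,g)$ by $(f,g)+\delta\,(c^0,k^0)$ therefore preserves $h$ and $D$ and makes $0$ a $w$-minimizer.

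## 4. Problems with two variables

Let $n=2$, so that $q=1$. Let $D$ be polyhedral and the cones rational polyhedral. Near a $w$-minimizer, $\Phi$ avoids the slit $\{(y,z,0):\omega(y,z)>0\}$. We open this slit by putting

$$W=\{(y,z,w):|w|\ge\omega(y,z)\},\qquad\pi(y,z,w)=\bigl(y,z,w-\omega(y,z)\operatorname{sign}w\bigr).$$

The map $\pi\colon W\to\mathbb R^N$ is PL, Lipschitz and positively homogeneous. Put $E(u)=\pi^{-1}(D(u))$.

Triangulate $\Sigma$ and the graphs of $E$ and $D$ over $\Sigma$ so that $\pi$ and the projections to $\Sigma$ are simplicial. Let $u^i$ be the vertices of $\Sigma$ in cyclic order. Let $E_i$ and $D_i$ be the values of $E$ and $D$ at the midpoint of $[u^i,u^{i+1}]$.

A simplex over this edge is the join of its faces over $u^i$ and $u^{i+1}$. Hence each $a\in E_i$ is the midpoint of a distinguished segment

$$a[t]=(1-t)a[0]+t\,a[1]\in E\bigl((1-t)u^i+tu^{i+1}\bigr),\qquad0\le t\le1,$$

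whose ends are PL functions of $a$. These segments identify $(0,1)\times E_i$ homeomorphically with the graph of $E$ over the open edge. The same holds for $D$, and $\pi(a[t])=(\pi a)[t]$. Define the compact polyhedra

$$P_i=\{(a,b)\in E_{i-1}\times E_i:a[1]=b[0]\}.$$

**Theorem 2.** *Under these assumptions, $D$ is admissible if and only if there are connected components $Q_i$ of $P_i$ such that for every $i$:*

(i) *$\pi(\operatorname{pr}_1Q_i)=D_{i-1}$, $\pi(\operatorname{pr}_2Q_i)=D_i$ and $\{\pi(b[0]):(a,b)\in Q_i\}=D(u^i)$;*

(ii) *$\operatorname{pr}_2Q_i$ and $\operatorname{pr}_1Q_{i+1}$ lie in the same component of $E_i$.*

*In particular, admissibility is decidable.*

Proof. Let $0$ be a $w$-minimizer for $\Phi$ with derivative $D$. In a ball around $0$, the function $\omega(f,g)$ vanishes wherever $h$ does. A segment joining points where $h$ has different signs contains a zero of $h$. Therefore

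$$\hat\Phi=\bigl(f,g,h+\omega(f,g)\operatorname{sign}h\bigr)$$

is Lipschitz in this ball. It takes values in $W$, and $\pi\hat\Phi=\Phi$. Its blow-ups form a connected set $\mathcal T$ of uniformly Lipschitz selections of $E$, with $\{\pi T(u):T\in\mathcal T\}=D(u)$.

For $T\in\mathcal T$ and $0<t<1$, let $T_i(t)\in E_i$ be the coordinate of $T((1-t)u^i+tu^{i+1})$ under the above identification. It is continuous in $(t,T)$, so all $T_i(t)$ lie in one component of $E_i$. The set

$$S_i=\bigcap_{0<\varepsilon<1}\operatorname{cl}\bigl\{(T_{i-1}(1-t),T_i(t)):0<t\le\varepsilon,\ T\in\mathcal T\bigr\}$$

is a nested intersection of continua, hence a continuum. Both $T_{i-1}(1-t)[1]$ and $T_i(t)[0]$ tend to $T(u^i)$ as $t\to0$, uniformly in $T$. So $S_i\subset P_i$, and we let $Q_i$ be the component containing $S_i$. Then (ii) and the third equality in (i) hold. For every $t$ we have $\{\pi T_i(t):T\in\mathcal T\}=D_i$, and compactness gives the other two equalities.

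Conversely, let (i) and (ii) hold. A compact connected polyhedron is a PL image of every cube $Q$ of large dimension. Choose PL surjections $(a_i,b_i)\colon Q\to Q_i$. By (ii) and the contractibility of $Q$, there is a PL homotopy $H_i\colon[0,1]\times Q\to E_i$ from $b_i$ to $a_{i+1}$. For $(s,z)\in[0,1]\times Q$ put

$$\rho\bigl((1-t)u^i+tu^{i+1},s,z\bigr)=H_i\bigl(\psi(3t-2s),z\bigr)[t].$$

The formulas agree at the vertices, so $\rho$ is Lipschitz. For each $t$, one of the choices $s=0$, $s=1$ gives $\psi(3t-2s)\in\{0,1\}$. By (i), $\pi\rho(u,\cdot)$ therefore maps onto $D(u)$ for every $u$.

Lemma 1 now yields a Lipschitz map $\hat\Phi=(\hat f,\hat g,\hat h)$ into $W$ such that $\pi\hat\Phi$ has derivative $D$. The function

$$\Phi(x)=\pi\hat\Phi(x)+\bigl(0,\,|x|^2k^0,\,|x|\hat h(x)\bigr)\tag{2}$$

has the same derivative. Let $x\ne0$ be feasible. The two terms of $h(x)$ cannot have opposite signs, so $\hat h(x)=0$, and hence $\omega(\hat f(x),\hat g(x))=0$. Since $\hat g(x)\in-\operatorname{int}K$, we get $f(x)\notin-\operatorname{int}C$.

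Finally, all polyhedra in (i) and (ii) are rational and computable from $D$, and there are finitely many choices of components. □

Example 1. Let $n=2$, $m=q=1$, $p=0$ and $C=\mathbb R_+$. For rational $0<a\le1$, the function $|x|\,O(1+a\sin\ln|x|)$ has the derivative

$$D^a(u)=|u|\,O([1-a,1+a]).$$

This set contains $(-|u|,0)$, so $\mathbb N'$ fails in every direction. If $a<1$, then $E(u)$ consists of two disjoint arcs, neither of which is mapped onto $D^a(u)$. So (i) fails and $D^a$ is not admissible. However, $D^1$ is also the derivative of

$$(f,h)(x)=|x|\,O\bigl((1-|x|)\sin\ln|x|\bigr).\tag{3}$$

Here $f(x)=|x|$ at all feasible points near $0$, so $0$ is an $i$-minimizer. Thus $\mathbb N'$ is not necessary when $h$ is only Lipschitz.

## 5. Problems with three or more variables

We first reduce a selection problem to admissibility. The top facet of $\Sigma$ has the coordinates $u_1,\dots,u_{n-1}$. We take $\Sigma$ so large that the polyhedra placed in this facet are far from its boundary.

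Let $d\in\{2,3\}$, regard $\mathbb R^2$ as a coordinate plane of $\mathbb R^d$, and put $P(s)=O(s)-e^1$. A *loop family* consists of finitely many rational PL maps $\Gamma_i\colon\Sigma\times\mathbb T\to\mathbb R^d$ with $\Gamma_i(u,0)=0$, and rational PL functions $\ell_i\colon\Sigma\to[0,1]$. It defines the sets

$$Z(u)=\bigcup_i\Gamma_i\bigl(u,[-\ell_i(u),\ell_i(u)]\bigr).$$

A selection $T$ of $Z$ is *regular* if near each point it can be written as

$$T(u)=\sum_i\Gamma_i(u,\sigma_i(u)),\tag{4}$$

where the $\sigma_i$ are Lipschitz maps into $\mathbb T$, at most one of them is nonzero at each $u$, and $\sigma_i(u)\ne0$ implies $\ell_i(u)=1$.

A *gate* is a segment $I=[\alpha,\beta]$ of the $u_1$-axis of the top facet, with integer ends and $\beta-\alpha\ge10$, which has the following property. On the box $R=\{u:\operatorname{dist}(u,I)\le1\}$, one index $i$ satisfies

$$\Gamma_i(u,\cdot)=P,\qquad\ell_i(u)=\lambda(u_1):=\psi\bigl(\min(u_1-\alpha,\beta-u_1)-1\bigr),$$

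and every other index satisfies $\Gamma_i=0$ or $\ell_i=0$. Along $I$, a continuous selection of $Z$ is a closed path in $P(\mathbb T)$, so it has a degree. Given gates with disjoint boxes and an integer $j\ge0$ assigned to each, we call a selection *correct* if it has the assigned degree at every gate.

**Lemma 2.** *Let $d\le N$. From a loop family with such gates one can compute a polyhedral map $D$ with the following properties.*

(a) *$D$ is the Dini derivative of a Lipschitz function.*

(b) *If $D$ is admissible, then $Z$ has a correct continuous selection.*

(c) *If $Z$ has a correct regular selection, then $0$ is an $i$-minimizer of some problem* (1) *with derivative $D$.*

Proof. The idea is to translate $Z(u)$ far into the half-space $y_1>0$, except at the gates. There the square surrounds the origin, and its parametrization is turned $j$ times.

Choose an integer $M\ge2$ with $Z(u)\subset[-M,M]^d$ for all $u$. On the box of a gate with assigned degree $j$, put $\chi=\operatorname{dist}(u,I)$ and

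$$\vartheta=\min\bigl((u_1-\alpha-4)^+,2\bigr),\qquad\theta=j\min\bigl(\vartheta,(8-10\chi)^+\bigr),\qquad\tau=M\psi(5\chi-1).$$

Outside the boxes put $\chi=1$. Define $\Psi_u$ on $Z(u)$ by

$$\Psi_u(P(s))=\tau e^1+O(s-\theta)\ \text{ on the boxes},\qquad\Psi_u(y)=y+(M+1)e^1\ \text{ elsewhere}.$$

The two formulas agree for $\chi\ge4/5$. Put $Z^*(u)=\Psi_uZ(u)$. Then $\Psi$ is a Lipschitz homeomorphism between the graphs of $Z$ and $Z^*$. We note two facts:

$$y_1\ge1\ \text{ on }Z^*(u)\quad\text{if }\chi\ge2/5,\tag{5}$$

$$\theta=j\vartheta\ \text{ and }\ Z^*(u)=\tau e^1+O([-\lambda,\lambda])\quad\text{if }\chi\le3/5.\tag{6}$$

The second holds because $\vartheta\in\{0,2\}$ wherever $\lambda<1$.

Define an injective rational linear map $\Lambda\colon\mathbb R^d\to\mathbb R^N$ as follows. Let $\Lambda e^1=(c^0,k^0,0)$, and let $\Lambda e^2$ be the unit vector of the coordinate $h_1$. If $d=3$, let $\Lambda e^3$ be independent of these and have zero $h_1$-coordinate. Take it so short that its $f$-part $e_f$ satisfies $\frac12c^0\pm Me_f\in C$. Put

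$$D(u)=\Lambda Z^*(u)+\kappa(u),\qquad\kappa(u)=\bigl(0,0,(0,u_2,\dots,u_q)\bigr).$$

(a) The paths

$$s\mapsto\Psi_u\Gamma_i\bigl(u,\max(-\ell_i(u),\min(s,\ell_i(u)))\bigr),\qquad-1\le s\le1,$$

are rational PL in $(u,s)$, cover $Z^*(u)$, and pass through $\Psi_u(0)$ at $s=0$. Hence $D$ is polyhedral and computable. Concatenating them gives a PL map $\rho_0$ with $\rho_0(u,0)=\Psi_u(0)$ and $\rho_0(u,[0,1])=Z^*(u)$. Now apply Lemma 1(a).

(b) Let $0$ be a $w$-minimizer for $\Phi$ with derivative $D$. Take a blow-up along a sequence $t_k$. It has the form $\Lambda Y+\kappa$, where $Y=\Psi T$ and $T$ is a continuous selection of $Z$. We show that $T$ is correct.

Fix a gate, and consider in the top facet the $q$-dimensional box

$$B=\{u:\alpha\le u_1\le\beta,\ \ |u_2|,\dots,|u_q|\le1/5,\ \ u_{q+1}=\dots=u_{n-1}=0\}.$$

On $B$ we have $Y\in O(\mathbb T)$, and $Y=e^1$ for $u_1\in\{\alpha,\beta\}$. The winding number $\nu$ of $Y|_I$ about the origin is the degree of $T$ minus $j$.

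On $B$ the blow-up of $h$ is $H=(Y_2,u_2,\dots,u_q)$. Let $G=\{u\in\operatorname{int}B:Y_1(u)<0\}$, the interior being relative. A zero of $H$ in $\operatorname{cl}G$ lies on $I$ and satisfies $Y=-e^1$, so it belongs to $G$. The reduction property of the Brouwer degree [5] gives

$$\deg(H,G,0)=\deg(Y_2|_I,G\cap I,0)=-\nu,$$

since the middle term counts the signed crossings of the negative $y_1$-axis.

Suppose that $\nu\ne0$. Then for large $k$ there is $u^k\in G$ with $h(t_ku^k)=0$. These points accumulate only at zeros of $H$, so $(f,g)(t_ku^k)/t_k\to-(c^0,k^0)$. This contradicts $w$-minimality. Hence $\nu=0$.

(c) Let $T$ be correct and regular. On the box of a gate, $T=P(\sigma)$ with a real Lipschitz function $\sigma$. Regularity gives $T=0$ where $\lambda<1$. So we may take $\sigma=0$ for $u_1\le\alpha+2$, and then $\sigma=2j$ for $u_1\ge\beta-2$. Replace $\sigma$ by

$$\sigma+\psi(4-5\chi)(j\vartheta-\sigma).$$

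The selection remains regular, and now $\Psi T=\tau e^1+O(0)$ for $\chi\le3/5$.

We add a coordinate which cuts the square open at its left corner:

$$\hat Z(u)=\begin{cases}\bigl\{\bigl(\tau e^1+O(s),\,(\tfrac12-\chi)^+s\bigr):s\in[-\lambda,\lambda]\bigr\},&\chi<3/5,\\[2pt] Z^*(u)\times\{0\},&\chi>1/2.\end{cases}$$

By (6) the formulas are consistent. We check condition (b) of Lemma 1 for the selection $(\Psi T,0)$. Where $\chi<3/5$, let $s$ start at $0$ and run through $[-\lambda,\lambda]$. Near a point with $\chi>1/2$, lift the $\sigma_i$ in (4) to real Lipschitz functions with values in $(-2,2)$, and contract these linearly to $0$. By regularity the resulting homotopy stays in $Z(u)$. Apply $\Psi$ to it and follow it by $\rho_0$.

We obtain a Lipschitz map $(Y,\eta)$ on $\mathbb R^n$ with derivative $\hat Z$ and $(Y,\eta)(x)\in\hat Z(x)$. Then

$$\Phi(x)=\Lambda\bigl(Y(x)+|x|\eta(x)e^2\bigr)+\kappa(x)$$

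has derivative $D$. Since $Y_2\eta\ge0$, the equation $h_1(x)=0$ with $x\ne0$ forces $\eta(x)=0$. At $x/|x|$ we then have $\chi\ge1/2$ or $s=0$. In both cases $Y_1(x)\ge|x|$, in the first by (5). Thus $f(x)\in\frac12|x|c^0+C$ at every feasible point. Since $c^0\notin-C$, the origin is an $i$-minimizer. □

We use two classical facts.

- Every recursively enumerable set $\mathcal R\subset\mathbb N$ is the set of those $j$ for which a fixed polynomial equation $F(j,x)=0$ with integer coefficients has an integer solution (Davis, Putnam, Robinson and Matiyasevich [13]).
- There is a finitely presented group with undecidable word problem (Novikov and Boone, see [11]).

We can now prove the main result.

**Theorem 3.** *Let $n\ge3$, $1\le q<n$ and $(n,m,p,q)\ne(3,1,0,1)$. Let $C\ne\mathbb R^m$ and $K$ be closed convex cones with nonempty interior. There are a computable sequence of polyhedral maps $D_j$, each the Dini derivative of a Lipschitz function, and a recursively enumerable nonrecursive set $\mathcal R$, such that:*

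(i) *if $j\in\mathcal R$, then $0$ is an $i$-minimizer of some problem* (1) *with derivative $D_j$;*

(ii) *if $j\notin\mathcal R$, then $0$ is a $w$-minimizer of no problem* (1) *with derivative $D_j$.*

Proof. For $y\in\mathbb R^2$, let $[y]_t$ be obtained by truncating both coordinates to $[-2t,2t]$. The loops $[P]_t$, $0\le t\le1$, form a PL homotopy from $0$ to $P$ inside the sector $S=\{y:y_1\le-|y_2|\}$.

**Case 1: $n\ge4$.** We take $d=2$ and fix any recursively enumerable nonrecursive set $\mathcal R$.

*The equations.* Consider integer unknowns of two colours, and constraints of the form

$$a''=a+a',\qquad ab'=a'b,\tag{7}$$

where $a,a',a''$ have colour 1 and $b,b'$ have colour 2. Repetitions are allowed. Three unknowns have the prescribed values $a_0=1$, $a_1=j$ and $b_0=1$.

With new unknowns $b,b'$, constraint (7) expresses addition. With $a=a_0$ and a new $a''$, it expresses $b'=a'b$. A product $z=xy$ of unknowns of colour 1 is then expressed by

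$$b=yb_0,\qquad b'=xb,\qquad b'=zb_0.$$

Hence there is a fixed finite system of constraints (7) which is solvable exactly when $j\in\mathcal R$. Number its unknowns $x_1,\dots,x_L$ and its constraints $\nu=1,\dots,\bar\nu$.

*The polyhedra.* We work in the coordinates $(u_1,u_2,u_3)$ of the top facet. Drill a rectangular tunnel in the direction $u_1$ through the box $[0,2L+2]\times[7\nu,7\nu+6]\times[-3,0]$. The boundary of the resulting solid is a torus $M_\nu$.

Put $J_l=[2l,2l+1]$. If the $\mu$-th of the five arguments $a,a',a'',b,b'$ of constraint $\nu$ is $x_l$, call the segment $J_l\times\{(7\nu+\mu,0)\}\subset M_\nu$ a *contact* of $x_l$. We orient it by $u_1$.

On a torus there are five simple closed curves, meeting pairwise only in a common base point, with homology classes $\gamma,\gamma',\gamma+\gamma',\gamma,\gamma'$, where $\gamma,\gamma'$ is a basis. Any two ordered systems of five disjoint oriented PL arcs on a torus are related by a PL homeomorphism. So we can choose these curves on $M_\nu$, with rational vertices, such that the $\mu$-th curve runs through the $\mu$-th contact away from the base point. Deleting the interiors of the contacts from their union leaves a tree.

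In the $(u_2,u_3)$-plane let $\Delta_l$ be the comb with spine $[0,7\bar\nu+6]\times\{1\}$ and teeth $\{t\}\times[0,1]$. Here $t$ runs through $0$ and the $u_2$-coordinates of the contacts of $x_l$. The ribbons $J_l\times\Delta_l$ are pairwise disjoint and meet the tori exactly in the contacts. Define:

- $X_i$, the union of all tori and all ribbons of colour $i$;
- $A$, the union of the trees and of the sets $\partial J_l\times\Delta_l$;
- three gates $J_l\times\{(0,0)\}$, belonging to $a_0,a_1,b_0$, with assigned degrees $1,j,1$.

Triangulate $\Sigma$ so that $X_1$, $X_2$, $A$, the gates and their endpoints are subcomplexes. Define $r\colon\Sigma\to\Sigma$ by replacing each barycentric coordinate $t$ by $(t-\frac1{2n})^+$ and normalizing. This map is Lipschitz and sends a neighbourhood of each subcomplex into that subcomplex. Dilate everything, including $\Sigma$, by an integer factor of at least $10$, so large that these neighbourhoods have radius at least $4$.

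*The loop family.* Put $d_i=\operatorname{dist}(u,X_i)$, $\phi=\psi(4-d_1)$ and

$$\Gamma_1(u,s)=[P(s)]_{\psi(3-d_1)},\qquad\Gamma_2(u,s)=[O(s+\phi)-O(\phi)]_{\psi(3-d_2)},$$

$$\ell_1(u)=\ell_2(u)=\psi(\operatorname{dist}(u,A)-1).$$

On $X_i$ the loop $\Gamma_i(u,\cdot)$ is injective. Wherever the first loop is nonconstant we have $\phi=1$, so the two loops lie in $S$ and $-S$ respectively. Hence they meet only at $0$.

The three segments satisfy the definition of a gate. Indeed, on their boxes the loop of their own colour is $P$ and the other loop vanishes. Near each segment, $A$ contains its ends and lies in the two hyperplanes perpendicular to it at these ends, which gives $\ell_i=\lambda$. Let $D_j$ be given by Lemma 2.

*From a selection to a solution.* Let $T$ be a correct continuous selection. For $u\in X_i$, let $\sigma_i(u)\in\mathbb T$ be the parameter of $T(u)$ on the $i$-th loop, and let it be $0$ if $T(u)$ lies on the other loop. Then $\sigma_i$ is continuous and vanishes on $A\cap X_i$.

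If $x_l$ has colour $i$, the degree of $\sigma_i$ along $J_l\times\{v\}$ does not depend on $v\in\Delta_l$. Give $x_l$ this value. The prescribed values are respected, because $T$ is correct.

On $M_\nu$ the values of $a,a',a''$ are the degrees of $\sigma_1$ on $\gamma,\gamma',\gamma+\gamma'$. Hence $a''=a+a'$. The map $(\sigma_1,\sigma_2)\colon M_\nu\to\mathbb T^2$ has degree $\pm(ab'-a'b)$. Its image lies in the wedge $\mathbb T\vee\mathbb T$, so it is not surjective and the degree is zero. Thus (7) holds, and $j\in\mathcal R$.

*From a solution to a selection.* Let $j\in\mathcal R$ and fix a solution. For each constraint, the homomorphism $\gamma\mapsto(a,b)$, $\gamma'\mapsto(a',b')$ has rank at most one, so it factors through $\mathbb Z$. It is therefore induced by a composition $M_\nu\to\mathbb T\to\mathbb T\vee\mathbb T$. After a homotopy in $\mathbb T\vee\mathbb T$, this map $(\sigma_1,\sigma_2)$ is PL and vanishes on the tree.

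On every contact of an unknown $x_l$ of colour $i$, the map $\sigma_i$ has degree $x_l$. Paths of equal degree are homotopic with fixed ends. So $\sigma_i$ extends over the ribbons to a PL map $X_i\to\mathbb T$ vanishing on $A\cap X_i$. Put

$$T(u)=\sum_{i=1}^2\Gamma_i\bigl(u,\sigma_i(r(u))\bigr),$$

where the $i$-th term is $0$ if $d_i\ge3$. If both $d_i<4$, then $r(u)$ lies on a torus, so at most one $\sigma_i(r(u))$ is nonzero. If $\ell_i(u)<1$, then $r(u)\in A$. Hence $T$ is regular. It is correct, because $r$ maps each gate into itself and fixes its ends. Lemma 2 now gives (i) and (ii).

**Case 2: $n=3$.** Here $N\ge3$, and we take $d=3$.

*The group.* Fix a finite presentation with undecidable word problem and enumerate its words. Add a new generator $a_1$ and a relation equating it to the $j$-th word. We obtain a presentation

$$G_j=\langle a_1,\dots,a_k\mid R_1,\dots,R_l\rangle.$$

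The set $\mathcal R=\{j:a_1=1\text{ in }G_j\}$ is recursively enumerable and nonrecursive.

Choose $2k$ invertible rational linear maps of the plane, the first being the identity, which carry $S$ to sectors meeting pairwise only at $0$. Denote the images of the loop $P$ by $a_1,\dots,a_k,b_1,\dots,b_k$. Let $V_a$ be $\mathbb R^3$ without the vertical lines through the centres of the loops $a_i$. Its fundamental group is free on the $a_i$, and the $b_i$ are contractible in it. Define $V_b$ symmetrically.

Let $\gamma_1,\dots,\gamma_{k+l}$ be PL loops spelling the words

$$a_1b_1,\ \dots,\ a_kb_k,\ R_1(a),\ \dots,\ R_l(a).$$

By general position they are PL homotopic in $V_a\cap V_b$, with fixed base point, to loops $\gamma'_\mu$ forming an embedded wedge of circles. Such rational loops and homotopies can be computed by exhaustive search.

*The loop family.* It consists of the loops $a_i$, $b_i$, $\gamma_\mu$ and depends only on $u_1$ and $v=u_2$. There is one gate $[0,10]$, with assigned degree $1$. Let $\lambda$ be its function. We use two operations, in which $t$ runs from $0$ to $1$.

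- To *draw* a loop, keep its shape and use $\ell=\min(\lambda(u_1),t)$.
- To *inflate* a loop, keep $\ell=\lambda(u_1)$ and use the corresponding linear image of $[P]_t$.

*Erasing* and *deflating* are the reverse operations. Each loop starts in the initial state of its first operation. Outside the following intervals nothing changes with $v$.

| $v$ | operation |
|---|---|
| $[-2,-1]$ | inflate $a_1$ |
| $[1,2]$ | draw $a_2,\dots,a_k$ |
| $[3,4]$ | inflate all $b_i$, draw all $\gamma_\mu$ |
| $[5,6]$ | erase all $a_i,b_i$, deform $\gamma_\mu$ to $\gamma'_\mu$ |
| $[6,7]$ | reverse the preceding step |
| $[8,9]$ | deflate all $a_i$, erase all $\gamma_\mu$ |
| $[10,11]$ | erase all $b_i$ |

Let $D_j$ be given by Lemma 2.

*From a selection to a relation.* A correct continuous selection gives, for each $v$, a loop at $0$ parametrized by $u_1\in[0,10]$. At $v=6$ this loop lies in the embedded wedge, so it represents a word $\zeta$ in the $\gamma_\mu$.

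For $0\le v\le6$ all sets $Z(u)$ lie in $V_a$, and at $v=0$ the loop represents $a_1$. Hence deleting the letters $b_i$ from $\zeta$ gives $a_1$ in the free group. For $6\le v\le11$ all sets $Z(u)$ lie in $V_b$, and at $v=11$ the loop is constant. Hence deleting the letters $a_i$ gives $1$.

After renaming $b_i$ as $a_i$, the two deletions give the same element of $G_j$ on each $\gamma_\mu$, and therefore on $\zeta$. So $a_1=1$ in $G_j$.

*From a relation to a selection.* Let $a_1=1$ in $G_j$. In the free group, write $a_1$ as a product of conjugates of the words $R_\mu^{\pm1}$. In the conjugating words replace each $a_i$ by $a_ib_i$. This gives a word $\zeta$ in the $\gamma_\mu$ with the two deletion properties above.

Let $\sigma(u_1)$ be a PL loop spelling $\zeta$ in the wedge of the parameter circles of the $\gamma_\mu$, constant outside $[2,8]$. Let $\bar\sigma$ be its image in the wedge of the parameter circles of the $a_i$ and $b_i$. Define $T$ by (4), using:

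- for $v\le2$, a loop going once around the circle of $a_1$;
- for $2\le v\le3$, a homotopy in the $a$-circles from that loop to $\bar\sigma$ with the $b$-circles collapsed;
- for $3\le v\le5$ and for $7\le v\le9$, the loop $\bar\sigma$;
- for $4\le v\le8$, the loop $\sigma$;
- for $9\le v\le10$, a contraction in the $b$-circles of $\bar\sigma$ with the $a$-circles collapsed;
- for $v\ge10$, the constant loop.

All loops and homotopies are taken PL and equal to the base point for $u_1\notin[2,8]$. The homotopies are taken stationary near their ends.

The descriptions agree on $[4,5]$ and $[7,8]$. Near $v=3$ and $v=9$ the selection is represented by $\bar\sigma$, since the collapsed circles are mapped to $0$ for $v\le3$ and $v\ge9$ respectively. A circle is used only where its function $\ell$ equals $1$. So $T$ is regular and correct, and Lemma 2 completes the proof. □

**Corollary 1.** *Under the assumptions of Theorem* 3, *consider any condition on $D$ which is necessary for $w$-minimality. Suppose that some algorithm halts on a polyhedral Dini derivative exactly when the condition fails. Then for infinitely many $j$ the condition accepts $D_j$, although $D_j$ is not admissible.*

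Proof. The rejected indices form a recursively enumerable subset of $\mathbb N\setminus\mathcal R$. If it missed only finitely many elements of $\mathbb N\setminus\mathcal R$, then $\mathcal R$ would be recursive. □

**Corollary 2.** *Let $n\ge4$ in Theorem* 3. *Each $D_j$ is the derivative of a function with Lipschitz constant at most $\mathrm{const}\cdot(j+1)$. However, there is no computable function $L$ such that every admissible $D_j$ is the derivative of a function which is $L(j)$-Lipschitz near $0$ and has $0$ as a $w$-minimizer.*

Proof. In Case 1 only $\theta$ depends on $j$, and it does so linearly. This gives the first claim. For the second, the blow-up in Lemma 2(b) would be $L(j)$-Lipschitz. On the tori $\Psi$ is a fixed translation, so the degrees on the contacts would be at most $\mathrm{const}\cdot(L(j)+1)$ in absolute value. A finite search for solutions of the system (7) would then decide $\mathcal R$. □

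These results concern what can be inferred from the Dini derivative. They do not assert that minimality is undecidable for a completely specified problem.

## 6. Some comparison

For the scalar problem with one equation, the Fritz John rule of [3] and [4] requires $0\in\partial(\xi f+\mu h)(0)$ for some nonzero pair $(\xi,\mu)$ with $\xi\ge0$. Here $\partial$ is Clarke's subdifferential.

Observation. Let $1/2<a<1$ in Example 1. Theorem 2 rejects every problem with derivative $D^a$. The Fritz John rule rejects none of them, and neither does any necessary condition based on the separate Dini derivatives of $f$ and $h$.

Indeed, the separate derivatives are $|u|\,[-1,2a-1]$ and $|u|\,[-1,1]$. The second one forces $0\in\partial h(0)$, so the rule holds with $(\xi,\mu)=(0,1)$. Replacing $f$ in (3) by $\min(f,(2a-1)|x|)$ gives a problem with the same separate derivatives for which $0$ is an $i$-minimizer.

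Theorem 3 depends on the derivative being set-valued. Let $q=1$, and let $D=(F,G,H)$ be single-valued and PL. The lifting in the proof of Theorem 2 and formula (2) work for every $n$. They show that $D$ is admissible exactly when $H$ does not take both signs on any component of $\{\omega(F,G)>0\}$. For rational polyhedral cones this is a finite test, in agreement with the decidability of one equation in [6]. In Theorem 3 the values of $D$ are polygonal curves, and the obstruction comes from their fundamental groups. This is why one equation suffices, and why the number of variables need only exceed $q$ once it is at least four.

We have not settled the case $(n,m,p,q)=(3,1,0,1)$, that is, one scalar function of three variables subject to one equation. Case 1 of our proof needs tori in $\Sigma$, and Case 2 needs a third coordinate in the values of $D$.
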